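\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the least squares asymptotics for the non-ergodic weighted fractional Ornstein-Uhlenbeck process}}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ solve $dX_t=\theta X_t\,dt+dB^{a,b}_t$, $X_0=0$, where $\theta>0$ and $B^{a,b}$ is a weighted fractional Brownian motion. Alsenafi, Al-Foraih and Es-Sebaiy showed that the least squares-type estimator of $\theta$ is strongly consistent and asymptotically Cauchy whenever $a>-1$, $|b|<1$ and $|b|<a+1$. They also obtained consistency and rates for two discrete-time estimators. We give a short, self-contained proof of both theorems on the whole parameter range. It rests on two facts: $X$ is a random exponential up to an error of polynomial growth, and the covariances that matter are convolutions of powers with exponentially decaying functions. The proof also gives the Cauchy scale in closed form and the exact almost sure error of the discrete-time estimators.
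\end{abstract}

\noindent\textbf{Key words}: Least squares estimator; Weighted fractional Brownian motion; Explosive Ornstein-Uhlenbeck process; Cauchy limit.

\section{Introduction}

Cauchy limits for least squares estimators in explosive linear models go back to White \cite{White} and Anderson \cite{Anderson}. Anderson showed that the normalized error is close to a ratio of two weighted averages of the noise, one concentrated at the end of the sample and one at its beginning. Blumensaat \cite{Blum} has recently extended this analysis to autoregressions with dependent innovations.

Throughout the paper we fix
\begin{equation}\label{range}
a>-1,\qquad |b|<1,\qquad |b|<a+1.
\end{equation}
The weighted fractional Brownian motion (wfBm) $B=B^{a,b}$ of Bojdecki, Gorostiza and Talarczyk \cite{BGT} is the centered Gaussian process with covariance
\begin{equation}\label{cov}
R(t,s)=\int_0^{s\wedge t}u^a\left[(t-u)^b+(s-u)^b\right]du,\qquad s,t\ge0.
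\end{equation}
The associated non-ergodic Ornstein-Uhlenbeck process, with unknown drift $\theta>0$, is the solution of
\begin{equation}\label{OU}
X_t=\theta\int_0^tX_s\,ds+B_t,\qquad t\ge0.
\end{equation}
When the path is observed on $[0,t]$, the least squares-type estimator (LSE) of $\theta$ is
\begin{equation}\label{cont}
\widetilde\theta_t=\frac{X_t^2}{2\int_0^tX_s^2\,ds},\qquad t>0.
\end{equation}
When it is observed only at $t_i=i\Delta_n$, $0\le i\le n$, with $n\ge2$ and $T_n=n\Delta_n$, one uses
\begin{equation}\label{disc}
\hat\theta_n=\frac{\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})}{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2},
\qquad
\check\theta_n=\frac{X_{T_n}^2}{2\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}.
\end{equation}

For fractional Brownian noise with Hurst index above $1/2$, the estimator \eqref{cont} was studied in \cite{BEO}. Criteria for general Gaussian noise were given by El Machkouri, Es-Sebaiy and Ouknine \cite{EEO} in continuous time, and by Es-Sebaiy, Alazemi and Al-Foraih \cite{EAA} in discrete time. For the wfBm, parts of the range \eqref{range} were treated in \cite{SYY,CSC}. Alsenafi, Al-Foraih and Es-Sebaiy \cite[Theorems 3.1 and 4.1]{AAE} covered the whole range by extending the criteria of \cite{EEO,EAA} and checking five hypotheses. Theirs is the only proof for the whole range that we know of. The later unified criterion of Lu \cite{Lu} excludes the general wfBm; see Example 1.11 there.

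Our aim is to prove the two theorems of \cite{AAE} directly. We keep Anderson's ratio, in the continuous-time form used in \cite{BEO,EEO}. To reach it, we split $X$ into an exponential and a remainder that depends on the future of the noise. This splitting is standard for explosive autoregressions (see, e.g., \cite{BFH}), and almost sure growth bounds on the noise have been used for discretized estimators in \cite{KMRS}. The main simplification is in the Gaussian computation. The integrand of \eqref{cov} depends on $t$ and $s$ only through $t-u$ and $s-u$, so an exponential filter can be applied under the integral sign, and $R$ never has to be differentiated.

Section 2 contains three lemmas. Section 3 proves the main theorem, on $\widetilde\theta_t$, and Section 4 treats $\hat\theta_n$ and $\check\theta_n$. Section 5 compares the argument with the earlier one. The Appendix states Kolmogorov's continuity criterion, the only result we need beyond elementary analysis and probability.

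\section{Auxiliary Results}

In almost sure statements, the constants in $O(\cdot)$ may be random. Set
\[
Z_\infty=\int_0^\infty e^{-\theta s}B_s\,ds,\qquad \xi=\theta Z_\infty,\qquad Y_t=X_t-\xi e^{\theta t}.
\]
The first lemma shows that these are well defined and that $Y$ grows at most polynomially.

\begin{lemma}\label{growth}
The process $B$ has a continuous version. For this version there is $k>0$ such that, almost surely, $|B_t|+|Y_t|=O((1+t)^k)$ on $[0,\infty)$. Consequently, almost surely, as $t\to\infty$,
\begin{equation}\label{product}
X_rX_s=\xi^2e^{\theta(r+s)}+O(t^ke^{\theta t})\quad\text{uniformly in }r,s\in[0,t].
\end{equation}
\end{lemma}

\begin{proof}
For $0\le s<u<t\le1$ we have $u^a\le(u-s)^{a\wedge0}$. Hence \eqref{cov} gives
\[
E(B_t-B_s)^2=2\int_s^tu^a(t-u)^b\,du\le C(t-s)^{(a\wedge0)+b+1},
\]
and the exponent is positive by \eqref{range}. Also by \eqref{cov}, $B$ is self-similar of index $H=(a+b+1)/2$. Kolmogorov's criterion and scaling thus give a continuous version with $E\sup_{[0,m]}|B|=C'm^H<\infty$. For $k=H+2$, the sum $\sum_{m\ge1}m^{-k}\sup_{[0,m]}|B|$ has finite mean, so it is almost surely finite. This proves the bound on $B$.

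The solution of \eqref{OU} is $X_t=B_t+\theta\int_0^te^{\theta(t-s)}B_s\,ds$, so
\[
Y_t=B_t-\theta\int_0^\infty e^{-\theta r}B_{t+r}\,dr.
\]
The bound on $Y$ follows from $1+t+r\le(1+t)(1+r)$. Expanding $(\xi e^{\theta r}+Y_r)(\xi e^{\theta s}+Y_s)$ gives \eqref{product}.
\end{proof}

Functions on $(0,\infty)$ are extended by zero to $(-\infty,0]$. We write $p_c(x)=x^c$ for $x>0$, and $(f*g)(t)=\int_0^tf(t-x)g(x)\,dx$.

\begin{lemma}\label{conv}
Let $c>-1$. Let $f$ be integrable on $(0,\infty)$, with $f(x)=O(e^{-\delta x})$ as $x\to\infty$ for some $\delta>0$. Then, as $t\to\infty$,
\[
(p_c*f)(t)=t^c\int_0^\infty f(x)\,dx+O(t^{c-1}).
\]
\end{lemma}

\begin{proof}
The range $x>t/2$ contributes $O(t^{c+1}e^{-\delta t/2})$ to both $(p_c*f)(t)$ and $t^c\int_0^\infty f$. For $x\le t/2$, the mean value theorem gives $|(t-x)^c-t^c|\le Ct^{c-1}x$, and $xf(x)$ is integrable.
\end{proof}

Let $\varphi(x)=e^{-\theta x}$ for $x>0$, and define
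\[
Lf=f-\theta\,\varphi*f,\qquad U_t=(LB)(t).
\]
Thus $U_t$ is the variable written $e^{-\theta t}\int_0^te^{\theta s}dB_s$ in \cite{AAE}. The filter $L$ commutes with convolutions and with shifts to the right, and $Lp_0=\varphi$.

\begin{lemma}\label{moments}
Let $\sigma^2=\int_0^\infty x^be^{-\theta x}dx=\Gamma(b+1)/\theta^{b+1}$. Then
\begin{equation}\label{varZ}
E(Z_\infty^2)=\frac{4\sigma^2\,\Gamma(a+1)}{(2\theta)^{a+2}}>0,
\end{equation}
and, as $t\to\infty$,
\begin{equation}\label{limits}
t^{-a}E(U_t^2)\longrightarrow\sigma^2,\qquad t^{-a/2}E(U_tZ_\infty)\longrightarrow0.
\end{equation}
\end{lemma}

\begin{proof}
Write \eqref{cov} as
\begin{equation}\label{kernel}
R(t,s)=\int_0^\infty u^a\left[p_b(t-u)\,p_0(s-u)+p_0(t-u)\,p_b(s-u)\right]du.
\end{equation}
The integrand is nonnegative and $R(t,s)\le C(ts)^H$ by Cauchy-Schwarz, which justifies the uses of Fubini's theorem below.

Apply $L$ to \eqref{kernel} in each of the variables $t$ and $s$, and then put $s=t$. Since $Lp_0=\varphi$, we get
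\[
E(U_t^2)=(p_a*g)(t),\qquad g(x)=2e^{-\theta x}(Lp_b)(x).
\]
Lemma \ref{conv} applies to $g$, because $|Lp_b|\le p_b+\theta p_{b+1}/(b+1)$. The Laplace transforms of $p_b$ and $\varphi$ at $\theta$ are $\sigma^2$ and $1/(2\theta)$, so $\int_0^\infty g=2(\sigma^2-\sigma^2/2)=\sigma^2$. This proves the first limit.

Next, integrate \eqref{kernel} against $e^{-\theta s}ds$. With $w(x)=x^ae^{-\theta x}$, we get
\begin{equation}\label{BZ}
E(B_tZ_\infty)=\left((\theta^{-1}p_b+\sigma^2p_0)*w\right)(t).
\end{equation}
Integrating \eqref{BZ} against $e^{-\theta t}dt$ gives $E(Z_\infty^2)=2\theta^{-1}\sigma^2\cdot\Gamma(a+1)(2\theta)^{-a-1}$, which is \eqref{varZ}.

Finally, apply $L$ to \eqref{BZ}. The function $(Lw)(x)=e^{-\theta x}\left(x^a-\theta x^{a+1}/(a+1)\right)$ has integral zero, so Lemma \ref{conv} gives
\[
E(U_tZ_\infty)=\left((\theta^{-1}p_b+\sigma^2p_0)*Lw\right)(t)=O(t^{b-1}+t^{-1}).
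\]
Adding the inequalities $b<1$ and $b<a+1$ yields $b-1<a/2$. Since also $-1<a/2$, the second limit follows.
\end{proof}

By \eqref{varZ}, $\xi\ne0$ almost surely. Moreover, $R\ge0$ and the formula for $X_t$ give $E(X_t^2)\ge R(t,t)>0$ for $t>0$. So $X_t\neq0$ almost surely for each such $t$, and the estimators \eqref{cont} and \eqref{disc} are almost surely well defined.

\section{LSE based on continuous-time observation}

We now prove the main theorem, \cite[Theorem 3.1]{AAE}. Let $\mathcal C(1)$ denote a standard Cauchy variable.

\begin{theorem}\label{main}
Assume \eqref{range}, and let $\sigma=\sqrt{\Gamma(b+1)/\theta^{b+1}}$. As $t\to\infty$, we have $\widetilde\theta_t\to\theta$ almost surely, and
\[
t^{-a/2}e^{\theta t}\left(\widetilde\theta_t-\theta\right)\overset{\mathrm{law}}{\longrightarrow}
\frac{2\sigma}{\sqrt{E(Z_\infty^2)}}\,\mathcal C(1)
=\frac{(2\theta)^{1+a/2}}{\sqrt{\Gamma(a+1)}}\,\mathcal C(1).
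\]
\end{theorem}

\begin{proof}
By \eqref{product}, almost surely,
\[
e^{-2\theta t}X_t^2\longrightarrow\xi^2,\qquad
D_t:=2\theta e^{-2\theta t}\int_0^tX_s^2\,ds\longrightarrow\xi^2.
\]
Since $\xi\ne0$, it follows that $\widetilde\theta_t\to\theta$.

For the limit law, apply the linear functional $\Lambda f=f(t)-2\theta\int_0^tf(s)\,ds$ to the identity
\[
X_s^2=2\xi\,e^{\theta s}X_s-\xi^2e^{2\theta s}+Y_s^2.
\]
Equation \eqref{OU} reads $B=X-\theta p_0*X$. Applying $L$ gives $U=X-2\theta\varphi*X$, that is, $\Lambda(e^{\theta\cdot}X)=e^{\theta t}U_t$. Also $\Lambda(e^{2\theta\cdot})=1$, and $\Lambda(Y^2)=O(t^{2k+1})$ by Lemma \ref{growth}. Therefore
\begin{equation}\label{numerator}
X_t^2-2\theta\int_0^tX_s^2\,ds=2\xi e^{\theta t}U_t+O(t^{2k+1}).
\end{equation}
Dividing by $2\int_0^tX_s^2\,ds=e^{2\theta t}D_t/\theta$, we obtain, almost surely,
\[
t^{-a/2}e^{\theta t}\left(\widetilde\theta_t-\theta\right)=\frac{\xi^2}{D_t}\cdot\frac{2t^{-a/2}U_t}{Z_\infty}+o(1).
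\]
The pair $(t^{-a/2}U_t,Z_\infty)$ is centered Gaussian. By Lemma \ref{moments}, it converges in law to $\bigl(\sigma N_1,\sqrt{E(Z_\infty^2)}\,N_2\bigr)$, where $N_1,N_2$ are independent standard normal variables. The ratio $N_1/N_2$ is standard Cauchy and $\xi^2/D_t\to1$, so the continuous mapping theorem and Slutsky's lemma give the limit. The second expression for the scale comes from \eqref{varZ}.
\end{proof}

\begin{remark}
The statement in the arXiv version of \cite{AAE} has $\sigma=\Gamma(b+1)/\theta^{b+1}$, without the square root. This is a misprint: the proof there obtains that number as the limiting variance, which is $\sigma^2$. For $a=b=0$, Theorem \ref{main} gives the classical Brownian limit $2\theta\,\mathcal C(1)$.
\end{remark}

\section{LSEs based on discrete-time observations}

This section uses only \eqref{product} and the fact that $\xi\ne0$. A sequence $(V_n)$ is called tight if $\sup_nP(|V_n|>M)\to0$ as $M\to\infty$. Assertions (i)--(iii) below are \cite[Theorem 4.1]{AAE}. We deduce all three from a sharper statement.

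\begin{theorem}\label{discrete}
Assume \eqref{range}. Let $\Delta_n\to0$ and $n\Delta_n^{1+\alpha}\to\infty$ for some $\alpha>0$. Then, almost surely,
\begin{equation}\label{bias}
\frac{\hat\theta_n-\theta}{\Delta_n}\longrightarrow\frac{\theta^2}{2},\qquad
\frac{\check\theta_n-\theta}{\Delta_n}\longrightarrow\theta^2.
\end{equation}
In particular, if $\theta_n$ denotes either estimator, then:
\begin{itemize}
\item[(i)] $\theta_n\to\theta$ almost surely;
\item[(ii)] for every $q\ge0$, the sequence $\Delta_n^qe^{\theta T_n}(\theta_n-\theta)$ is not tight;
\item[(iii)] if $n\Delta_n^3\to0$, the sequence $\sqrt{T_n}\,(\theta_n-\theta)$ is tight.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\Delta=\Delta_n$, $T=T_n$ and $\varepsilon=T^{k+1}e^{-\theta T}$. Since $T\Delta^\alpha\to\infty$, we have $T\to\infty$ and, for large $n$, $\Delta\ge T^{-1/\alpha}$. Hence $\varepsilon=o(\Delta^2)$.

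By \eqref{product}, almost surely $X_T^2=\xi^2e^{2\theta T}(1+O(\varepsilon))$. Summing \eqref{product} over the grid gives, for $j=0,1$,
\begin{align*}
\Delta\sum_{i=1}^nX_{t_{i-1}}X_{t_{i-1+j}}
&=\xi^2e^{j\theta\Delta}\,\frac{\Delta(e^{2\theta T}-1)}{e^{2\theta\Delta}-1}+O(T^{k+1}e^{\theta T})\\
&=\xi^2e^{j\theta\Delta}\,\frac{\Delta e^{2\theta T}}{e^{2\theta\Delta}-1}\,(1+O(\varepsilon)),
\end{align*}
because $\Delta/(e^{2\theta\Delta}-1)\to1/(2\theta)$. Substituting in \eqref{disc}, we find
\[
\hat\theta_n=\frac{e^{\theta\Delta}-1}{\Delta}+O(\varepsilon/\Delta),\qquad
\check\theta_n=\frac{e^{2\theta\Delta}-1}{2\Delta}+O(\varepsilon).
\]
Both error terms are $o(\Delta)$, so Taylor's formula gives \eqref{bias}, and hence (i).

By \eqref{bias}, the sequences in (ii) and (iii) are almost surely asymptotic to positive constant multiples of $\Delta^{q+1}e^{\theta T}$ and $\sqrt{n\Delta^3}$, respectively. The first tends to infinity, since $\Delta\ge T^{-1/\alpha}$. The second tends to zero under the hypothesis of (iii). This proves (ii) and (iii).
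\end{proof}

\section{Conclusion}

We have proved both theorems of \cite{AAE} under their original hypotheses, without using the general criteria of \cite{EEO,EAA}. The earlier proof is shortened in three places.
\begin{itemize}
\item The limiting variance and the asymptotic independence both follow from Lemma \ref{conv}. In \cite{AAE} they require a decomposition of $R$, two integral limits, an identity for mixed derivatives taken from \cite{EEO}, and a separate analysis of the derivative of $R$. Since we compute $E(U_tZ_\infty)$ itself, we also avoid the joint convergence with arbitrary functionals of the noise in \cite[Lemma 2.4]{EEO}.
\item The expansion \eqref{numerator} comes from squaring $Y_s=X_s-\xi e^{\theta s}$. It replaces the repeated integrations by parts of \cite[Lemma 2.3]{EEO}, and no integral against $B$ is needed.
\item The discrete-time theorem reduces to a geometric sum. It needs no moment estimate on the sampling intervals, such as hypothesis $(\mathcal H5)$ of \cite{AAE}.
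\end{itemize}
The proof also shows that the Cauchy scale does not depend on $b$. Moreover, by \eqref{bias}, the sequence in Theorem \ref{discrete}(iii) is tight exactly when $n\Delta_n^3$ is bounded.

\section{Appendix}

Lemma \ref{growth} uses the following form of Kolmogorov's criterion \cite[Chapter I, Theorem 2.1]{RY}.

\begin{theorem}
Let $(G_t)_{t\in[0,1]}$ be a real process such that $E|G_t-G_s|^\gamma\le C|t-s|^{1+\eta}$ for all $s,t$, where $\gamma,\eta,C>0$. Then $G$ has a continuous version, and this version satisfies $E\sup_{s,t}|G_t-G_s|^\gamma<\infty$.
\end{theorem}

If $G$ is centered Gaussian, $G_0=0$ and $E(G_t-G_s)^2\le C|t-s|^\rho$ for some $\rho>0$, the hypothesis holds for every $\gamma>\max(1,2/\rho)$. In particular, $E\sup_{[0,1]}|G|<\infty$.

\end{document}
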